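# On the Optimal Similarities of Embeddings in Contrastive Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive loss rewards agreement between two views of one instance and penalizes agreement between different instances. Lee, Lim, Lee and Sohn (2025) determined the optimal embeddings for two broad families of such losses: with $n$ instances, positive pairs have similarity $1$ and negative pairs have similarity $-\frac1{n-1}$. Their proof treats six cases using three geometric lemmas. We give a proof from one affine lower bound and one identity. It covers both families, all three choices of negative pairs, and random augmentations, with no symmetry between the views. Their mini-batch variance bounds then follow by examining one row of a Gram matrix. The proof also shows that the claim about negative pairs needs a non-degeneracy condition absent from the original statement. We identify this condition exactly, and the usual softmax and sigmoid losses satisfy it.

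## 1. Introduction

Contrastive learning (CL) trains an encoder by comparing views of the data. Two views of the same instance form a positive pair, and views of different instances form a negative pair. A basic theoretical question is which arrangement of embeddings minimizes the resulting loss.

In high enough dimension, the answer is usually a regular simplex with both views of each instance at the same vertex. This was shown for the softmax loss by Lu & Steinerberger (2022), and for other losses by Koromilas et al. (2024) and Lee et al. (2024). The main theorem of Lee et al. (2025, Theorem 5.1) unifies these results and allows random augmentations. It is also the basis of their mini-batch theorem.

We give a shorter, self-contained proof. The idea is to linearize the loss at the simplex before doing any geometry. The loss then enters only through two slopes $A$ and $B$, and the choice of negative pairs only through one constant $\kappa$. Every sample satisfies

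$$
\text{loss}-\text{loss of the simplex}\;\ge\;(A-\kappa B)\,\delta+B\,\gamma ,
$$

where $\delta\ge0$ measures misalignment and $\gamma\ge0$ measures the displacement of the centroid. The three alternatives in the theorem are three ways of ensuring $A>\kappa B$.

The paper makes three contributions.

- **Full-batch CL.** We prove the main theorem through the single inequality above. The same tools give the companion results on excessive separation.
- **Mini-batch CL.** We obtain both variance bounds, and the dimension needed to attain the lower one, from a two-sided estimate on one row of the Gram matrix.
- **Exact hypotheses.** Convexity alone does not force all negative similarities to be equal. We prove that conclusion under a condition that is also necessary.

## 2. Related Work

**Optimal Embeddings for Contrastive Losses.** Lu & Steinerberger (2022) treat the softmax loss by applying Jensen's inequality twice, computing the spectrum of a Kronecker product, and tracking the equality cases. Koromilas et al. (2024) treat InfoNCE-based losses, and additive losses with within-view negatives, for fixed vectors. We use their convexity hypothesis. Lee et al. (2024) reduce additive losses with cross-view negatives to a one-parameter family of embeddings. That family and the cross-view inequality in Lemma 4.2 are theirs. The other two cases of that lemma appear in substance in Lee et al. (2025). We derive all three from one identity.

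**Random Views.** The shortest earlier argument we know for random views is that of Jiang et al. (2023), for supervised CL. It assumes that all views in a class have the same distribution, so positive and negative similarities can be bounded separately. The theorem considered here also covers two different modalities. There the mean negative similarity can fall below $-\frac1{n-1}$, and the two quantities must be bounded jointly.

**Linear Lower Bounds.** Replacing a potential by a supporting line is the degree-one case of the linear programming method for energy minimization (Yudin, 1993; Cohn & Kumar, 2007). In work on neural collapse, Zhu et al. (2021) bound cross-entropy below by an affine function, and Zhou et al. (2022) bound general losses through an average logit gap. We borrow this device. Our contribution is to use it to merge all cases of the theorem.

**Mini-Batches.** Cho et al. (2024) compare mini-batch and full-batch optima. The variance bounds for a fixed partition are due to Lee et al. (2025). The sum of squared similarities in our proof is the frame potential of Benedetto & Fickus (2003).

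## 3. Problem Setup

There are $n\ge2$ instances. Independently for each $i\in[n]$, a random pair of views is drawn, and an encoder $f$ maps it to unit vectors $u_i,v_i\in\mathbb R^d$. The two views may be dependent and may have different distributions. We write $(U,V)$ for the resulting sample. An encoder is *optimal* if it minimizes $\mathbb E[\mathcal L(U,V)]$.

As in Lee et al. (2025), encoders are unrestricted and different instances have disjoint supports. We take this to mean that a view determines its instance. Thus, for any unit vectors $w_1,\dots,w_n$, some encoder gives $u_i=v_i=w_i$ almost surely.

Fix $(c_1,c_2)\in\{(1,0),(0,1),(1,1)\}$ and put

$$
c=c_1+c_2,\qquad K=c(n-1),\qquad \alpha=-\frac1{n-1}.
$$

A *simplex* is a list of $n$ unit vectors whose pairwise inner products equal $\alpha$. Its Gram matrix is $\frac n{n-1}\left(I-\frac1n\mathbf 1\mathbf 1^\top\right)$, which is $\frac n{n-1}$ times an orthogonal projection of rank $n-1$. Hence a simplex exists exactly when $d\ge n-1$.

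**Contrastive Loss.** Call each of the $2n$ embeddings an *anchor*. The anchor $u_i$ has positive similarity $p=u_i^\top v_i$ and a list $s=(s_1,\dots,s_K)$ of negative similarities. This list contains

- the cross-view values $u_i^\top v_j$ for $j\ne i$, if $c_1=1$;
- the within-view values $u_i^\top u_j$ for $j\ne i$, if $c_2=1$.

For the anchor $v_i$, exchange $u$ and $v$. Both families of losses are averages over the anchors $a$:

$$
\mathcal L(U,V)=\frac1{2n}\sum_a \ell(p_a,s_a).
$$

Throughout, "increasing" means strictly increasing.

**Definition 3.1 (InfoNCE-Based Loss).** The anchor loss is

$$
\ell(p,s)=\psi\Big(\sum_{k=1}^K\phi(s_k-p)\Big).
$$

Here $\phi$ and $\psi$ are increasing, $\phi$ is convex, and $x\mapsto\psi(r\phi(x))$ is convex for every positive integer $r$. Both functions are defined on $\mathbb R$, except that $\psi$ need only be defined on $(0,\infty)$ if $\phi>0$.

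**Definition 3.2 (Independently Additive Loss).** The anchor loss is

$$
\ell(p,s)=-\phi(p)+\frac1{n-1}\sum_{k=1}^K\psi(s_k).
$$

Here $\phi,\psi:\mathbb R\to\mathbb R$ are differentiable and increasing, $\phi$ is concave, and $\psi$ is convex.

**Remark 3.3.** These are the losses in Definitions 3.1 and 3.2 of Lee et al. (2025), with terms grouped by anchor. Their first definition requires $\psi$ to be convex, which implies our hypothesis. Ours also admits the logarithms used in practice (Appendix A).

Write $\mathcal L^\star=\ell(1,(\alpha,\dots,\alpha))$ for the loss when $U=V$ is a simplex. Define the convex function

$$
\rho(x)=\begin{cases}\phi(x-1)&\text{in Definition 3.1},\\ \psi(x)&\text{in Definition 3.2}.\end{cases}
$$

In both families, $\ell(1,s)$ is an increasing function of $\sum_k\rho(s_k)$.

**Definition 3.4 (Non-Degeneracy).** The loss is *non-degenerate at size $n$* if $n\le3$, or if $\rho$ is not affine on any neighborhood of $-\frac1{n-1}$.

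A strictly convex $\rho$ gives non-degeneracy at every size.

## 4. Similarities of Positive and Negative Pairs

**Definition 4.1 (Pair Similarities).** Choose an ordered pair $(i,j)$ of distinct indices uniformly, independently of the sample. The positive-pair and negative-pair similarities are the random variables

$$
s_{\rm pos}=u_i^\top v_i,\qquad s_{\rm neg}=u_i^\top v_j .
$$

For a fixed sample, let $S_u=\sum_iu_i$ and $S_v=\sum_iv_i$, and define

$$
\delta=\frac1{2n}\sum_i\|u_i-v_i\|^2=1-\frac1n\sum_iu_i^\top v_i,
$$

$$
\gamma=\frac{\|S_u+S_v\|^2}{4n(n-1)},\qquad q=\frac1{2nK}\sum_{a,k}s_{a,k}.
$$

Thus $q$ is the mean of the negative similarities that appear in the loss. We have $\delta=\gamma=0$ exactly when $U=V$ and $\sum_iu_i=0$. Such a sample is called *aligned and centered*, and it satisfies

$$
\sum_{j\ne i}u_i^\top u_j=-1\qquad\text{for every } i. \tag{1}
$$

**Lemma 4.2.** *Let $\kappa=(1-c_2)\frac{n-2}{2(n-1)}$. Any $2n$ unit vectors satisfy*

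$$
q-\alpha\ \ge\ \gamma-\kappa\delta . \tag{2}
$$

*If $c_2=0$ and $q-\alpha=-\kappa\delta$, then $u_i-v_i$ does not depend on $i$.*

The constant $\kappa$ bounds the rate at which alignment can be traded for extra separation. It is always below $\frac12$, and it is zero when the loss includes within-view negatives.

## 5. Behavior of Optimal Embeddings

We treat full-batch training first and mini-batch training second. Theorems carry the same numbers as their counterparts in Lee et al. (2025). All proofs are in Appendix B.

### 5.1. Full-Batch Contrastive Learning

**Theorem 5.1.** *Let $d\ge n-1$, and let the loss be*

- *(i) InfoNCE-based; or*
- *(ii) independently additive with $c_2=1$; or*
- *(iii) independently additive with $(c_1,c_2)=(1,0)$ and $\phi'(1)>\frac{n-2}{2(n-1)}\,\psi'\!\left(-\frac1{n-1}\right)$.*

*Then the minimum expected loss is $\mathcal L^\star$. For every optimal encoder, the sample is almost surely aligned and centered, so*

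$$
s_{\rm pos}=1\quad\text{almost surely}.
$$

*If the loss is non-degenerate at size $n$, every optimal encoder also satisfies*

$$
s_{\rm neg}=-\frac1{n-1}\quad\text{almost surely}.
$$

Linearizing first shortens the proof in three ways. An affine bound can be averaged directly, so Jensen's inequality is not needed over anchors or augmentations. The six combinations of loss family and negative pairs lead to one inequality, so they need no separate minimizations. Finally, that inequality gives alignment and centering at once, leaving one equality case for a convex function of one variable.

Lemma 4.2 also constrains encoders that are not optimal.

**Theorem 5.2.** *Every encoder satisfies*

$$
\mathbb E[s_{\rm pos}]\le 1+\mathbb E[s_{\rm neg}]+\frac1{n-1},
$$

*with equality exactly when the sample is almost surely aligned and centered.*

When the inequality in (iii) is reversed, giving up some alignment lowers the loss.

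**Theorem 5.3 (Excessive Separation).** *Let $d\ge n$, and suppose that encoders can realize any prescribed $2n$ unit vectors, as with two distinct modalities. Let the loss be independently additive with $(c_1,c_2)=(1,0)$ and $\phi'(1)<\kappa\psi'(\alpha)$. Then every optimal encoder has $s_{\rm pos}<1$ almost surely and $\mathbb E[s_{\rm neg}]<\alpha$. If $\psi$ is strictly convex, then $s_{\rm neg}<\alpha$ almost surely.*

The equality condition in Theorem 5.2 and two hypotheses in Theorem 5.3 differ from the published statements. Appendix C explains why changes are needed. For Theorem 5.1, the next example shows that non-degeneracy cannot be weakened.

**Example 5.4.** Take any loss in Theorem 5.1 that is degenerate at size $n$. Then $n\ge4$ and $\rho$ is affine near $\alpha$. With $g=e_1-e_2$ and $g'=e_3-e_4$ in $\mathbb R^n$, put

$$
G=\frac n{n-1}\Big(I-\frac1n\mathbf 1\mathbf 1^\top\Big)+\varepsilon\,\big(gg'^\top+g'g^\top\big).
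$$

This matrix has unit diagonal and $G\mathbf 1=0$. For small $\varepsilon>0$ it is positive definite on $\mathbf 1^\perp$. It is therefore the Gram matrix of $n$ unit vectors $w_i\in\mathbb R^{n-1}$ with sum zero.

Set $u_i=v_i=w_i$. The negative similarities of each anchor lie within $\varepsilon$ of $\alpha$, and have mean $\alpha$ by (1). For small $\varepsilon$ this gives $\sum_k\rho(s_k)=K\rho(\alpha)$, so the loss is $\mathcal L^\star$. The encoder is optimal, yet $u_1^\top v_3=\alpha+\varepsilon$.

### 5.2. Mini-Batch Contrastive Learning

Now partition the instances into $b$ fixed batches of size $m\ge2$, so that $n=bm$. The objective is the expected sum of the batch losses, each defined with $m$ in place of $n$.

**Theorem 5.5.** *Let $d\ge m-1$, and let the loss satisfy (i), (ii) or (iii). In (iii), it suffices to assume the inequality with $m$ in place of $n$. Every optimal encoder has $s_{\rm pos}=1$ almost surely, $\mathbb E[s_{\rm neg}]=-\frac1{n-1}$, and*

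$$
\operatorname{Var}[s_{\rm neg}]\ \ge\ \frac{n-m}{(m-1)(n-1)^2}. \tag{3}
$$

*Some optimal encoder attains equality in (3) if and only if $d\ge b(m-1)$. Moreover,*

$$
\operatorname{Var}[s_{\rm neg}]\ \le\ \frac{n(n-m)}{(m-1)(n-1)^2} \tag{4}
$$

*holds for every optimal encoder if and only if the loss is non-degenerate at size $m$.*

Mutually orthogonal simplices attain (3), and coinciding simplices attain (4). The original proof uses three lemmas on simplices and a singular value decomposition. Ours needs only the squared length of one row of the Gram matrix.

## 6. Conclusion

The optimality of the simplex for both families of contrastive losses reduces to the slope comparison $A>\kappa B$. Whether the simplex is the only optimum depends on the behavior of one convex function near $-\frac1{n-1}$. The mini-batch variance bounds follow from the Gram matrix of the simplex. The lower bound on the loss holds in every dimension, but it does not identify the optimum when the simplex does not fit. That regime requires other arguments.

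## Appendix A. Examples of Contrastive Losses

The following parameter choices are listed by Lee et al. (2025). Here $t>0$ and $\beta\in\mathbb R$.

| Loss | Definition | $\phi(x)$ | $\psi(x)$ | $(c_1,c_2)$ |
|---|---|---|---|---|
| InfoNCE | 3.1 | $e^{x/t}$ | $\log(1+x)$ | $(1,0)$ |
| SimCLR | 3.1 | $e^{x/t}$ | $\log(1+x)$ | $(1,1)$ |
| DCL | 3.1 | $e^{x/t}$ | $\log x$ | $(1,1)$ |
| DHEL | 3.1 | $e^{x/t}$ | $\log x$ | $(0,1)$ |
| SigLIP | 3.2 | $-\log(1+e^{\beta-tx})$ | $(n-1)\log(1+e^{tx-\beta})$ | $(1,0)$ |

The functions $\log(1+re^{x/t})$ and $\log r+x/t$ are convex, so the first four rows satisfy Definition 3.1. In all five rows $\rho$ is strictly convex.

## Appendix B. Proofs

### B.1. Proofs for the Relation Between Similarities

**Proof of Lemma 4.2.** The sum of all negative similarities is

$$
2nKq=2c_1\big(S_u^\top S_v-n+n\delta\big)+c_2\big(\|S_u\|^2+\|S_v\|^2-2n\big).
$$

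Since $2nK\alpha=-2nc$, this gives the identity

$$
2nK(q-\alpha)=\frac c2\|S_u+S_v\|^2+\frac{c_2-c_1}2\|S_u-S_v\|^2+2c_1n\delta .
$$

The first term on the right is $2nK\gamma$. If $c_2=1$, the other two are nonnegative. If $(c_1,c_2)=(1,0)$, Cauchy–Schwarz gives

$$
\|S_u-S_v\|^2\le n\sum_i\|u_i-v_i\|^2=2n^2\delta,
$$

so those two terms sum to at least $-n(n-2)\delta=-2nK\kappa\delta$. This proves (2). In the latter case, $q-\alpha=-\kappa\delta$ forces equality in Cauchy–Schwarz, so all the vectors $u_i-v_i$ coincide. ∎

**Proof of Theorem 5.2.** Take $(c_1,c_2)=(1,0)$, so that $\mathbb E q=\mathbb E[s_{\rm neg}]$. Also $\mathbb E\delta=1-\mathbb E[s_{\rm pos}]$. By (2), the right side of the claimed inequality minus its left side is

$$
\mathbb E[\delta+q-\alpha]\ \ge\ \mathbb E[(1-\kappa)\delta+\gamma]\ \ge\ 0.
$$

Equality forces $\delta=\gamma=0$ almost surely. Conversely, $\delta=\gamma=0$ gives $q=\alpha$ by (1). ∎

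### B.2. Proofs for Full-Batch Training

**Proof of Theorem 5.1.**

*Step 1: an affine lower bound.* Let $\bar s$ be the mean of $s_1,\dots,s_K$. There are constants $A,B>0$ such that

$$
\ell(p,s)\ \ge\ \mathcal L^\star+A(1-p)+B(\bar s-\alpha). \tag{5}
$$

For an additive loss, the tangents to $\phi$ at $1$ and to $\psi$ at $\alpha$ give (5) with $A=\phi'(1)$ and $B=c\,\psi'(\alpha)$.

For an InfoNCE-based loss, let $h(x)=\psi(K\phi(x))$. Jensen's inequality for $\phi$ gives $\ell(p,s)\ge h(\bar s-p)$. A supporting line of $h$ at $\alpha-1$ then gives (5), with $A=B$ equal to its slope.

These slopes are positive because each function is increasing, and convex or concave, on all of $\mathbb R$.

*Step 2: alignment and centering.* Average (5) over the anchors and apply (2). Every sample satisfies

$$
\mathcal L(U,V)-\mathcal L^\star\ \ge\ A\delta+B(q-\alpha)\ \ge\ (A-\kappa B)\,\delta+B\gamma . \tag{6}
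$$

We have $A>\kappa B$: in (i) because $A=B$ and $\kappa<\frac12$, in (ii) because $\kappa=0$, and in (iii) by hypothesis. So $\mathcal L\ge\mathcal L^\star$ always.

Since $d\ge n-1$, some encoder maps the instances to the vertices of a simplex and attains $\mathcal L^\star$. Every optimal encoder therefore has $\mathcal L=\mathcal L^\star$ almost surely. By (6), such a sample has $\delta=\gamma=0$.

*Step 3: equal negative similarities.* Fix such a sample. If $n\le3$, the equations (1) already force every $u_i^\top u_j$ with $i\ne j$ to equal $\alpha$.

Let $n\ge4$. By (1), every anchor has $p=1$ and $\bar s=\alpha$. By (5), every anchor loss is at least $\mathcal L^\star$. Their mean is $\mathcal L^\star$, so each equals $\mathcal L^\star$, and hence

$$
\frac1K\sum_k\rho(s_k)=\rho(\alpha)=\rho(\bar s).
$$

Thus $\rho$ agrees at every $s_k$ with a supporting line at $\alpha$. By convexity it is affine on $[\min_ks_k,\max_ks_k]$. If the $s_k$ were not all equal, their mean $\alpha$ would be interior to this interval, contradicting non-degeneracy. So every $s_k$ equals $\alpha$. Since $U=V$, this says that $u_i^\top v_j=\alpha$ for all $i\ne j$. ∎

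**Proof of Theorem 5.3.** The hypothesis forces $\kappa>0$. For $t\in[0,2]$, put $H(t)=-\phi(1-t)+\psi(\alpha-\kappa t)$. Jensen's inequality and (2) give

$$
\mathcal L(U,V)\ \ge\ -\phi(1-\delta)+\psi(q)\ \ge\ H(\delta)\ \ge\ \min_{[0,2]}H . \tag{7}
$$

Choose a simplex $w_1,\dots,w_n$ and a unit vector $e$ orthogonal to it. Following Lee et al. (2024), set

$$
u_i=\sqrt{1-t/2}\;w_i+\sqrt{t/2}\;e,\qquad v_i=\sqrt{1-t/2}\;w_i-\sqrt{t/2}\;e . \tag{8}
$$

Then $u_i^\top v_i=1-t$ and $u_i^\top v_j=\alpha-\kappa t$ for $i\ne j$, so the loss is $H(t)$. Hence $\min H$ is attained, and an optimal encoder has equality throughout (7) almost surely.

Since $H'(0)=\phi'(1)-\kappa\psi'(\alpha)<0$, equality in the last step forces $\delta>0$. Equality in the middle step gives $q=\alpha-\kappa\delta<\alpha$. By Lemma 4.2 the vectors $u_i-v_i$ coincide, so $u_i^\top v_i=1-\delta<1$ for every $i$. If $\psi$ is strictly convex, equality in the first step gives $u_i^\top v_j=q$ for all $i\ne j$. ∎

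### B.3. Proofs for Mini-Batch Training

**Proof of Theorem 5.5.** Both $\frac{r-2}{2(r-1)}$ and $\psi'\!\left(-\frac1{r-1}\right)$ are nonnegative and nondecreasing in $r\ge2$. So (iii) at size $n$ implies (iii) at size $m$, and Theorem 5.1 applies to each batch.

One encoder can place a simplex in every batch. An optimal encoder must therefore minimize every batch loss. Almost surely, every batch is then aligned and centered, and so is the whole sample. This gives $s_{\rm pos}=1$ and, by (1), $\mathbb E[s_{\rm neg}]=-\frac1{n-1}$.

Put $T_i=\sum_{j=1}^n(u_i^\top u_j)^2$ and $T=\frac1n\sum_i\mathbb E T_i$. Then

$$
\operatorname{Var}[s_{\rm neg}]=\frac{T-1}{n-1}-\frac1{(n-1)^2}=\frac{(n-1)T-n}{(n-1)^2}.
$$

So (3) is equivalent to $T\ge\frac m{m-1}$, and (4) is equivalent to $T\le\frac n{m-1}$.

*Lower bound.* The similarities of $u_i$ with the other $m-1$ members of its batch sum to $-1$. By Cauchy–Schwarz, its own batch contributes at least $1+\frac1{m-1}=\frac m{m-1}$ to $T_i$. This proves (3).

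Equality holds for all $i$ exactly when each batch is a simplex and different batches are orthogonal. Each such simplex spans $m-1$ dimensions, so this is possible exactly when $d\ge b(m-1)$.

*Upper bound.* Suppose the loss is non-degenerate at size $m$, so every batch is a simplex. Let the columns of $W$ be the $m$ vectors of one batch. The largest eigenvalue of $W^\top W$ is $\frac m{m-1}$, so this batch contributes $\|W^\top u_i\|^2\le\frac m{m-1}$ to $T_i$. Summing over the $b$ batches gives $T_i\le\frac n{m-1}$, which proves (4).

If the loss is degenerate at size $m$, place the same size-$m$ configuration from Example 5.4 in every batch. This encoder is optimal. By the Cauchy–Schwarz estimate above, every batch contributes at least $\frac m{m-1}$ to every $T_i$, and strictly more to $T_1$. Hence $T>\frac n{m-1}$, and (4) fails. ∎

## Appendix C. Discussion of the Hypotheses

**Monotonicity.** If constant functions were allowed, every encoder could be optimal, which is why we read "increasing" strictly. For merely nondecreasing functions, (6) still holds with nonnegative coefficients, so the simplex remains optimal.

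**Equality in Theorem 5.2.** The published equality condition is that, over positive pairs, $u-v$ has zero variance and $u+v$ has zero mean. The configuration (8) meets this condition for every $t$. However, the two sides of the inequality then differ by $(1-\kappa)t$, which is positive for $t>0$.

**Distinguishable Views in Theorem 5.3.** Suppose both views of each instance have the same distribution and pass through the same encoder. Let $\mu_i=\mathbb Eu_i=\mathbb Ev_i$. The calculation of Jiang et al. (2023) gives

$$
n(n-1)\,\mathbb E[s_{\rm neg}]=\Big\|\sum_i\mu_i\Big\|^2-\sum_i\|\mu_i\|^2\ \ge\ -n .
$$

Excessive separation is then impossible, so Theorem 5.3 needs an assumption that lets the encoder tell the views apart. Theorems 5.1 and 5.5 need no such assumption.

**Strict Convexity in Theorem 5.3.** Take $n=4$, $\psi(x)=x$ and $\phi(x)=-\frac14e^{1-x}$. Then $\phi'(1)=\frac14<\frac13=\kappa\psi'(\alpha)$, and $H$ is minimized at $t=\log\frac43$. In (8), replace the simplex by $(w,w,-w,-w)$, where $w$ is a unit vector orthogonal to $e$. The loss is still $H(t)$, so this configuration is optimal. Yet $u_1^\top v_2=1-t>\alpha$. Convexity alone therefore does not give the almost sure conclusion for $s_{\rm neg}$.
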